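# Identifying Present Bias in Dynamic Discrete Choice Models without Rational Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether choices can distinguish time-inconsistent preferences from mistaken beliefs. In a finite horizon dynamic logit model, we leave both utility and the agent's beliefs about state transitions unknown. With $J$ states, $2J+2$ periods of choice probabilities generically identify the present bias factor of a sophisticated agent in closed form, and fewer periods do not. A somewhat longer panel identifies present bias and naivete jointly. For a sophisticated agent with an arbitrary discount function, that function is identified exactly up to a geometric factor. Time inconsistency is therefore point-identified even if beliefs are wrong, whereas the long-run discount factor is only bounded. We give the sharp identified set and show that all of its members predict the same response to a subsidy.

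## 1 Introduction

Dynamic discrete choice (DDC) models infer preferences from behavior. To do so they must specify what the agent expects, and most assume that her expectations are correct.

This assumption is especially awkward when the object of interest is present bias. A household that declines a subsidy paid over many years may overweight the present, or it may doubt that the payments will continue. The first explanation calls for commitment or upfront payments, and the second for information or guarantees. Manski (2004) argues that choices alone generally cannot separate preferences from expectations. Sozou (1998) and Halevy (2008) show how uncertainty about the future can produce behavior that resembles present bias.

Existing identification results deal with one of these explanations at a time. Tsubota (2026) identifies the quasi-hyperbolic discount factors $(\beta,\delta)$ from time variation in conditional choice probabilities (CCPs). He assumes rational expectations, a sophisticated agent, $J-1$ known equalities among utilities, and at least $3J-1$ periods, where $J$ is the number of states. An, Hu, and Xiao (2021) use the same variation to identify subjective beliefs, assuming exponential discounting at a known rate. Each paper takes as known what the other identifies.

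We show that present bias is identified when neither is known. Utility and beliefs are arbitrary time-invariant functions of the state and the action. We use no exclusion restriction, utility normalization, terminating action, or data on transitions or expectations. With $K$ actions, the following statements hold for almost all utilities and beliefs.

1. For a sophisticated agent, $2J+2$ periods identify $\beta$ in closed form, and this number cannot be reduced (Theorem 1).
2. If the agent may also mispredict her own future present bias, then $\min\{2J+2K+1,\,3J+2\}$ periods identify both actual and perceived present bias, provided $J\ge5$ (Theorem 2).
3. For a sophisticated agent with an arbitrary discount function $D$, the last $15J$ or more periods before a deadline identify $D$ exactly up to a factor $\lambda^k$ at delay $k$, provided $J\ge 3$ (Theorem 3).

The long-run factor $\delta$ is not point-identified, and we derive its sharp bounds. Within this model, mistaken beliefs can imitate impatience, but generically they cannot imitate time inconsistency.

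The reason is that beliefs enter linearly. They determine how next period's values are averaged into today's log odds. Those values are in turn nonlinear functions of next period's log odds, and the shape of that nonlinearity depends on present bias but not on beliefs. Time variation traces out the shape. The difficulty is that a single path of CCPs is generated by the model itself and cannot be varied freely. We use a theorem of Ax (1971) to show that, for the purpose of polynomial conditions, it can be treated as if it were free.

This paper adds to the literature on discounting in DDC models. Rust (1994) and Magnac and Thesmar (2002) establish underidentification, and Abbring and Daljord (2020) study exclusion restrictions. Liu and Lin (2026) characterize the identified set for an exponential discount factor from a finite window with known transitions. Our model of present bias follows Laibson (1997), O'Donoghue and Rabin (2001), and Fang and Wang (2015).

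Several papers identify time inconsistency. Abbring, Daljord, and Iskhakov (2025) obtain a finite identified set for sophisticated agents under exclusion restrictions. Wang, Weiergraeber, and Xiao (2022) treat sophisticated and naive agents who have a terminating action. Daljord, Nekipelov, and Park (2019) identify a general discount function, also with a terminating action. These papers take the agent's transition beliefs as given. Mahajan, Michel, and Tarozzi (2025) use elicited beliefs. To our knowledge, no earlier result identifies time inconsistency from CCPs when transition beliefs are unknown.

Our starting point is borrowed from An, Hu, and Xiao (2021) and Tsubota (2026): invert the CCPs as in Hotz and Miller (1993) and substitute into the value recursion. Our dimension counts are in the spirit of Sontag (2002). We retain logit shocks. Heidhues and Strack (2021) show that present bias can be unidentified without a restriction on the shock distribution.

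Section 2 describes the model, Section 3 states the identification results, Section 4 gives an estimator, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

In periods $t=1,\dots,T$, an agent observes a state $x\in\{1,\dots,J\}$ and shocks $(\varepsilon_1,\dots,\varepsilon_K)$, and chooses an action $i\in\{1,\dots,K\}$. Both $J$ and $K$ are at least two.

**Assumption 1.** The agent believes that action $i$ in state $x$ leads to state $x'$ with a time-invariant probability $s(x'\mid x,i)$, independently of the shocks and of earlier history.

Let $S_i$ be the corresponding $J\times J$ matrix. The researcher does not know $s$, and $s$ need not be related to the actual law of motion.

**Assumption 2.** Instantaneous utility is $u_i(x)+\varepsilon_i$, where $u$ is time-invariant and otherwise unrestricted.

**Assumption 3.** (a) The shocks are i.i.d. type 1 extreme value with mean zero and unit scale, and the agent knows this. (b) The researcher observes the CCPs $P_{t,i}(x)$ for all $t$, $i$, and $x$.

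The agent gives weight $\beta\delta^k$ to utility $k\ge1$ periods ahead. She expects her future selves to use $\tilde\beta$ in place of $\beta$, where $\beta,\tilde\beta,\delta\in(0,1]$. She is *sophisticated* if $\tilde\beta=\beta$ and *time consistent* if $\tilde\beta=\beta=1$. With $V_t$ denoting the perceived long-run value function, actual and perceived CCPs satisfy

$$
P_{t,i}(x)\propto e^{u_i(x)+\beta\delta (S_iV_{t+1})(x)},\qquad 
\tilde P_{t,i}(x)\propto e^{u_i(x)+\tilde\beta\delta (S_iV_{t+1})(x)},\tag{1}
$$

and

$$
V_t(x)=\sum_i\tilde P_{t,i}(x)\left[u_i(x)-\log\tilde P_{t,i}(x)+\delta(S_iV_{t+1})(x)\right].\tag{2}
$$

The unknown vector $V_{T+1}$ summarizes everything after the sample, so the sample need not reach the end of the decision problem.

A *structure* is a list $(\beta,\tilde\beta,\delta,u,s,V_{T+1})$. A *rival* is any structure that generates the same CCPs as the true one, and we mark its parameters with primes. A property holds *generically* if, for every value of the discount parameters, it holds for Lebesgue-almost every $(u,s,V_{T+1})$. Our results and proofs apply equally when the true $V_{T+1}$ is zero, with "almost every" then referring to $(u,s)$. Rivals are never required to be generic.

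**Example 1.** De Groote and Verboven (2019) find that households heavily discount subsidies for future solar production. Distrust of the program can be represented by $s$, overweighting of the installation cost by $\beta$, and a mistaken plan to install next year by $\tilde\beta$. The question is whether choices can tell such forces apart.

## 3 Identification

### 3.1 What choices can reveal

Put $d=J-1$. For $V\in\mathbb R^J$, let $\Delta V=(V(x)-V(J))_{x<J}$. We count time backward, writing $n=T-t$, and define

$$
v_n=\Delta V_{t+1},\qquad p_n(x)=(P_{t,i}(x))_{i<K},\qquad y_n(x)=\left(\log\frac{P_{t,i}(x)}{P_{t,K}(x)}\right)_{i<K}.
$$

Let $\bar s_i(x)$ be the row vector of the first $d$ entries of $\delta s(\cdot\mid x,i)$. Define

- $\mu_x=(u_i(x)-u_K(x))_{i<K}$ and $a=\Delta u_K$;
- $C_x$, the $(K-1)\times d$ matrix with rows $\bar s_i(x)-\bar s_K(x)$;
- $M$, the $d\times d$ matrix with rows $\bar s_K(x)-\bar s_K(J)$.

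Omitting $x$ means stacking over states. Equations (1) and (2) become

$$
y_n=\mu+\beta Cv_n,\qquad v_{n+1}=a+Mv_n+\Delta\phi_n.\tag{3}
$$

Here $\phi_n(x)=\phi(y_n(x);\eta,\mu_x)$, the parameter $\eta=(\rho,\tilde b)=\big(\tilde\beta/\beta,\,(1-\tilde\beta)/\tilde\beta\big)$ is one-to-one with $(\beta,\tilde\beta)$, and

$$
\phi(y;\eta,\mu)=m(\tilde y)+\tilde b\,\nabla m(\tilde y)^\top(\tilde y-\mu),\qquad 
\tilde y=\mu+\rho(y-\mu),\qquad m(y)=\log\Big(1+\sum_{i<K}e^{y_i}\Big).\tag{4}
$$

The CCPs thus depend on the structure only through $(\beta,\tilde\beta)$ and $\theta=(\mu,a,C,M,v_0)$.

Some information is lost in this reduction. Define

$$
\underline s(x')=\min_{x,i}s(x'\mid x,i),\qquad B(x'\mid x,i)=\delta\,[s(x'\mid x,i)-\underline s(x')],\qquad \underline\delta=\delta\Big[1-\sum_{x'}\underline s(x')\Big].
$$

The component $\underline s$ is a perceived chance that the state is reset regardless of what the agent does. Such a chance acts like discounting, an equivalence that goes back at least to Ross (1968).

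We call a structure *identified up to resetting* if every rival has the same $(\beta,\tilde\beta,C,M)$ and, unless the agent is time consistent, the same $(\mu,a,v_0)$.

**Proposition 1.** *Suppose that $C$ has rank $d$ and the structure is identified up to resetting.*

*(a) The parameters $\beta$, $\tilde\beta$, $B$, and $\underline\delta$ are point-identified. Unless the agent is time consistent, $u$ is identified up to one additive constant.*

*(b) The sharp identified set for $(\delta,s)$ consists of the pairs*

$$
\delta'=\underline\delta+\sum_{x'}\nu(x')\le1,\qquad s'(x'\mid x,i)=\frac{B(x'\mid x,i)+\nu(x')}{\delta'},\qquad \nu\in\mathbb R^J_+.
$$

*In particular, the sharp identified set for $\delta$ is $[\underline\delta,1]$.*

*(c) All rivals predict the same CCPs under any announced schedule of changes to utilities in periods $1,\dots,T$.*

Part (c) covers the comparison of upfront and delayed subsidies, measured in utility units. It remains to show that resetting is the only ambiguity.

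### 3.2 Sophisticated agents

**Assumption 4.** The vectors $y_n-y_0$, $n=1,\dots,T-1$, span a space of dimension $d$.

Let the columns of $E$ be a basis of this space, and write $y_n=y_0+Ez_n$. Both $E$ and $z_n$ are observed. In any structure that generates the data, $C$ must have the same range as $E$. Hence $v_n=G(z_n-z_*)$ for an invertible matrix $G$ and a vector $z_*$, and (3) is equivalent to

$$
\Delta\phi_n=Gz_{n+1}-Hz_n-c,\qquad n=0,\dots,T-2,\tag{5}
$$

where

$$
C=EG^{-1}/\beta,\quad M=HG^{-1},\quad \mu=y_0+Ez_*,\quad v_0=-Gz_*,\quad a=c-(G-H)z_*.\tag{6}
$$

Suppose now that the agent is known to be sophisticated, and put $b=(1-\beta)/\beta$ and $w=bz_*$. Let $m_n(x)=m(y_n(x))$. Let $\Pi_n$ be the observed matrix that maps a stacked vector $(\gamma_x)_x$ to $\Delta(p_n(x)^\top\gamma_x)_x$. Then (5) reads

$$
\Delta m_n=Gz_{n+1}-Hz_n-c-\Pi_nE\,(bz_n-w),\qquad n=0,\dots,T-2.\tag{7}
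$$

This system is linear in $(b,w,G,H,c)$. Write its coefficient matrix as $\mathbf A$ and its stacked left-hand side as $\mathbf m$.

**Assumption 5.** The matrix $\mathbf A$ has full column rank.

Assumptions 4 and 5 involve only the CCPs, and they do not depend on the choice of $E$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and restrict attention to sophisticated structures.*

*(a) Under Assumptions 4 and 5, the structure is identified up to resetting. In particular, $\beta=1/(1+b)$, where $b$ is the first entry of $(\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top\mathbf m$.*

*(b) If $T\ge2J+2$, Assumptions 4 and 5 hold generically.*

*(c) If $T\le2J+1$, then generically every $\beta'<1$ sufficiently close to $\beta$ belongs to some rival.*

For $J\ge3$, this panel is no longer than the one Tsubota (2026) requires under rational expectations and utility restrictions.

**Remark 1.** For a sophisticated agent,

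$$
\phi_n(x)=-\sum_iP_{t,i}(x)\log P_{t,i}(x)+\frac1\beta\,p_n(x)^\top y_n(x)-b\,p_n(x)^\top\mu_x.
$$

The first term is the value of responding to the shocks. The second is the mean log odds, inflated by $1/\beta$ because an earlier self undoes the later self's bias. Beliefs determine the weight that an earlier choice puts on $\phi_n(x)$, but they give both terms the same weight. The ratio of the two coefficients therefore reveals $\beta$.

### 3.3 Partially naive agents

A partially naive agent may be wrong both about the world and about herself. Her perceived CCPs are unobserved, so (5) is no longer linear in the unknowns. The two errors can still be separated, and the identification is global.

**Theorem 2.** *Suppose that Assumptions 1–3 hold, $J\ge5$, and $T\ge\min\{2J+2K+1,\,3J+2\}$. Then the structure is generically identified up to resetting among all structures. In particular, $\beta$ and $\tilde\beta$ are point-identified.*

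The theorem holds at every $(\beta,\tilde\beta,\delta)$, including sophistication, full naivete, and time consistency. With five states and two actions, it requires 15 periods.

### 3.4 General discount functions

Finally, we drop the quasi-hyperbolic form. A sophisticated agent gives weight $D(k)>0$ to utility $k$ periods ahead, with $D(0)=1$. The problem is known to end in period $T$, so $v_0=0$.

Define $C$ and $M$ with $D(1)$ in place of $\delta$, and put

$$
\kappa_k=\frac{D(k)}{D(1)^k},\qquad Q_n=M+\Pi_nC,\qquad h_n=a+\Delta m_n-\Pi_n(y_n-\mu).
$$

The vector $h_n$ is expected instantaneous utility, including the shock, relative to state $J$. The matrix $Q_n$ is $D(1)$ times the perceived transition matrix under the period's CCPs, acting on such differences. Therefore

$$
y_n=\mu+Cv_n,\qquad v_{n+1}=\sum_{k=1}^{n+1}\kappa_k\,Q_nQ_{n-1}\cdots Q_{n-k+2}\,h_{n-k+1},\tag{8}
$$

where the product has $k-1$ factors.

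**Theorem 3.** *In model (8), suppose that Assumptions 1–3 hold, $J\ge3$, and $T\ge15J$. For every $D$, generically, $(\mu,a,C,M)$ and $\kappa_2,\dots,\kappa_{T-1}$ are point-identified. The sharp identified set for $(D(k))_{k<T}$ is*

$$
\Big\{(\lambda^kD(k))_{k<T}:\ \lambda\ge1-\sum_{x'}\underline s(x')\Big\}.
$$

A geometric factor cancels from the ratios $D(k-1)D(k+1)/D(k)^2$, and it is the only information that these ratios omit. They measure decreasing impatience in the sense of Prelec (2004). Thus choices reveal the entire departure from exponential discounting, and they distinguish hyperbolic from quasi-hyperbolic discounting.

**Remark 2.** Beliefs may be arbitrarily wrong, but they must be time-invariant and Markov in the observed state. This excludes learning and the uncertain hazard of Sozou (1998). Special belief structures can also fall in the exceptional null sets. For example, Assumption 4 fails if the agent regards a component of the state as unaffected by her actions. We do not claim that the panel lengths in Theorems 2 and 3 are minimal, and Theorem 3 does not cover naivete.

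## 4 Estimation

Theorem 1 suggests an estimator that requires neither a model of beliefs nor a solution of the dynamic program. Suppose that we observe $N$ independent agents and that every state has positive probability in every period. Fix $d$ coordinates of $y_n-y_0$ whose time series are linearly independent.

First, estimate the CCPs by cell frequencies and take the chosen coordinates as $z_n$. Second, estimate $E$ by regressing $y_n-y_0$ on $z_n$. Third, apply least squares to (7) and recover $(\beta,C,M)$ using (6).

Under Assumptions 4 and 5, this procedure is a smooth function of the cell frequencies near their population values, and it returns the truth at those values. By the delta method, the estimator is $\sqrt N$-consistent and asymptotically normal. The plug-in estimator of $\underline\delta$ is consistent by continuity. Precision will be poor when $\mathbf A$ is nearly singular, as when the CCPs barely move over time. We have not studied finite-sample performance.

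## 5 Conclusion

Rational expectations are not needed to identify time inconsistency in finite horizon dynamic logit models. Time variation in CCPs generically reveals present bias, naivete, and, for sophisticated agents, the whole non-exponential part of the discount function. What it leaves open is a trade-off between long-run patience and the perceived chance of a reset. That trade-off does not affect predicted responses to subsidies.

## Appendix. Proofs

### Preliminaries

Fix the true discount parameters. Parametrizing each belief by its first $d$ entries, the map from $(u,s,V_{T+1})$ to $\theta$ is the restriction of a linear surjection. It therefore suffices to prove generic statements for almost every $\theta\in\mathbb R^q$, where $q$ is the dimension of $\theta$. When $v_0=0$ is imposed on the true structure, we delete it from $\theta$. Recursions (3) and (8) define analytic functions on all of $\mathbb R^q$. We write $e_j$ for unit vectors and use two known results.

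*Ax's theorem* (Ax 1971, Theorem 3). If analytic functions $f_1,\dots,f_k$ on $\mathbb R^q$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(f,e^f)$ has transcendence degree at least $k+\operatorname{rank}(\partial f/\partial\theta)$ over $\mathbb R$.

Adjoining coordinates whose differentials complete those of $f$ to a basis raises the degree by one each. Thus

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(\theta,f,e^f)\ge q+k.\tag{9}
$$

*Dimension counting.* Sets definable from arithmetic, order, and the exponential function have a dimension that obeys the fiber dimension formula (Wilkie 1996; van den Dries 1998, Chapter 4). We use two consequences. Codimensions add when restrictions are imposed on successive blocks of variables, each given the earlier blocks. Moreover, a definable union of sets of codimension greater than $k$, indexed by a $k$-dimensional parameter, is null.

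Let $\tilde y_n$ and $\tilde p_n$ be the perceived log odds and CCPs. For a sophisticated agent they equal $y_n$ and $p_n$.

**Lemma 1.** *In both (3) and (8), the entries of $\theta,\tilde p_0,v_1,\tilde p_1,v_2,\dots$, viewed as functions of $\theta$, are algebraically independent over $\mathbb R$. Hence any null semialgebraic set in finitely many of these variables is avoided for almost every $\theta$.*

*Proof.* Put $\tilde m_n(x)=m(\tilde y_n(x))$. In both models, $\tilde y_n=\mu+\gamma Cv_n$ for a constant $\gamma>0$, and

$$
v_{n+1}-\Delta\tilde m_n\ \text{ is a polynomial in }\ \theta,\ v_0,\dots,v_n,\ \tilde p_0,\dots,\tilde p_n.\tag{10}
$$

For (8), this follows by solving recursively for the earlier $h_j$ in terms of the $v$'s and $p$'s.

Consider the two lists of blocks

$$
f=(\tilde y_0,\Delta\tilde m_0,\tilde y_1,\Delta\tilde m_1,\dots),\qquad g=(e^{\tilde y_0},v_1,e^{\tilde y_1},v_2,\dots).
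$$

The vectors $e^{\tilde y_n}$ and $\tilde p_n$ are rational functions of each other, and $e^{\Delta\tilde m_n}$ is rational in $e^{\tilde y_n}$. By (10), matching initial segments satisfy $\mathbb R(\theta,f,e^f)=\mathbb R(\theta,g)$. By (9), if a segment of $f$ is $\mathbb Q$-linearly independent modulo constants, then $\theta$ and the matching segment of $g$ are algebraically independent. We prove this linear independence by induction over blocks. The first block is independent because $\mu$ is a free coordinate.

Suppose that, for $n\ge1$ and an integer vector $k\ne0$, $k^\top\tilde y_n$ is a constant plus a rational combination of earlier entries of $f$. Both sides are affine in $v_n$ over the field generated by $\theta$ and the earlier blocks of $g$. By induction, the entries of $v_n$ are indeterminates over that field. The coefficient of $v_n$ is $\gamma k^\top C$ on the left, which is nonconstant. On the right it is a rational vector, by (10). This is a contradiction.

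Next suppose that there is an integer relation involving $k^\top\Delta\tilde m_n$ and earlier entries. Put $k_J=-\sum_{x<J}k_x$ and exponentiate. Then

$$
\prod_{x=1}^J\Big(1+\sum_{i<K}e^{\tilde y_{n,i}(x)}\Big)^{k_x}
$$

equals a Laurent monomial in $e^{\tilde y_n}$ times an element of the field generated by $\theta$ and the blocks of $g$ before $e^{\tilde y_n}$. The entries of $e^{\tilde y_n}$ are indeterminates over that field, and the $J$ factors are distinct irreducible polynomials that are not monomials. Unique factorization gives $k=0$, completing the induction.

Finally, a null semialgebraic set lies in the zero set of a nonzero polynomial. Along the model, that polynomial is a nonzero analytic function of $\theta$, so it vanishes only on a null set. ∎

Lemma 1 lets us verify a polynomial rank condition at any real values of these variables, whether or not the model can generate them. We will use the path

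$$
v_{2j}=e_j\quad(1\le j\le d),\qquad v_n=0\quad\text{for all other }n\le2d+1.\tag{11}
$$

Along it, the vectors $(1,v_n,v_{n+1})$, $n=0,\dots,2d$, form a basis of $\mathbb R^{2d+1}$. Since $C$ generically has rank $d$, it follows that, whenever $T\ge2J$, generically Assumption 4 holds and the vectors $(1,z_n,z_{n+1})$ span $\mathbb R^{2d+1}$.

### Proof of Proposition 1

All rows of $\delta s$ have the same sum. Hence $(C,M)$ determines, and is determined by, the differences between these rows. Two structures therefore share $(C,M)$ exactly when $\delta's'-\delta s$ depends only on the next state. Equivalently, $\delta's'=B+\nu$ for some $\nu\ge0$. In that case $B'=B$, and summing over next states gives $\delta'=\underline\delta+\sum\nu$. Also $\underline\delta>0$ because $C\ne0$.

Conversely, each such pair reproduces the data when the other parameters are unchanged. Since $(\mu,a)$ determines $u$ up to a constant, (a) and (b) follow.

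A schedule of utility changes adds known time-varying terms to $\mu$ and $a$ in (3). This proves (c) when $\theta'=\theta$. Otherwise the agent is time consistent. Because $C$ has rank $d$, equation (3) then gives $v_n'=v_n+\omega$, $\mu'=\mu-C\omega$, and $a'=a+(I-M)\omega$ for a fixed $\omega$. By induction, $v'_n=v_n+\omega$ and $y'_n=y_n$ continue to hold under the schedule. ∎

### Proof of Theorem 1

(a) Every sophisticated rival solves (7), which has a unique solution. This determines $\beta$ and, by (6), $C$ and $M$. If $\beta<1$, it also determines $z_*=w/b$, and hence $(\mu,a,v_0)$.

(b) It suffices to take $T=2J+2$, so that $n$ runs from $0$ to $2d+2$ in (7). Choose $E=\beta C$ and $z_n=v_n-v_0$. The entries of $\mathbf A$ are then polynomials in the variables of Lemma 1, so we need only one assignment with full column rank.

Use (11) and set $v_{2d+2}=e_1$. For $x<J$, let the first row of $\beta C_x$ be $e_x^\top$, and let $p_n(x)=\tau_ne_1$. Set $p_n(J)=0$. Then $\Pi_nE=\tau_nI$. Take $\tau_n=0$ for $n\le2d$ and $\tau_n=1$ afterward.

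In the homogeneous version of (7), the equations with $n\le2d$ force $G=H=0$ and $c=0$. Equation $2d+1$ then gives $w=0$, and equation $2d+2$ gives $b=0$.

(c) A shorter sample can be extended backward using the model, so it suffices to take $T=2J+1$. Deleting the column of $b$ from $\mathbf A$ leaves a square matrix. It is nonsingular at the assignment above, and hence generically.

For each $b'$, system (7) therefore has a solution $(w',G',H',c')$. This solution is continuous in $b'$ and equals the truth at $b'=b$. For $b'>0$ near $b$, the matrix $G'$ is invertible. Put $z_*'=w'/b'$ and $\beta'=1/(1+b')$, and define $\theta'$ by (6). These parameters reproduce the data. Moreover, $(C',M')$ is close to $(C,M)$. Since $s$ is generically strictly positive, $(C',M')$ is generated by valid beliefs with $\delta'=\delta$. ∎

### Proof of Theorem 2

We say that $(\eta',\mu'_x)$ *departs* from the truth at state $x$ if either

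- $\eta'\ne\eta$, or
- $\eta\ne(1,0)$ and $\mu'_{x,i}-\mu'_{x,j}\ne\mu_{x,i}-\mu_{x,j}$ for all $i\ne j$.

Here we use the conventions $\mu_{x,K}=\mu'_{x,K}=0$ and $C_{x,K}=0$, where $C_{x,i}$ is row $i$ of $C_x$.

Let $c_{x,i}\in\mathbb R^2$ consist of the second and third entries of $C_{x,i}$. Call $(C_1,C_J)$ *regular* if the vectors $c_{x,i}-c_{x,j}$, for $x\in\{1,J\}$ and $i<j$, are nonzero and pairwise nonparallel. This holds almost everywhere. Define

$$
R'(v)=\phi(\mu_1+\beta C_1v;\eta',\mu'_1)-\phi(\mu_J+\beta C_Jv;\eta',\mu'_J),
$$

and let $R$ be the same function at $(\eta',\mu')=(\eta,\mu)$.

**Lemma 2.** *If $(C_1,C_J)$ is regular and $(\eta',\mu_1')$ departs at state 1, then for no $\lambda\in\mathbb R$ is $R'-\lambda R$ affine on a translate of $\operatorname{span}(e_2,e_3)$.*

*Proof.* Suppose that it is affine on such a plane. Choose an edge $[c_{1,i},c_{1,j}]$ of the convex hull of $\{c_{1,k}\}_k$, with outer normal $\zeta$. By regularity, $\zeta^\top c_{1,k}$ is maximized exactly at $k=i,j$, while $\zeta^\top c_{J,k}$ has a unique maximizer.

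From a point of the plane, move by $\tau\zeta+\sigma(c_{1,i}-c_{1,j})$, and let $\tau\to\infty$ with $\sigma$ fixed. The perceived probabilities of the other actions vanish exponentially under both $\eta$ and $\eta'$. Each state-$J$ term is therefore affine in $(\tau,\sigma)$ up to $o(1)$. Each state-1 term equals an affine function, plus the binary choice version $\phi_2$ of (4), plus $o(1)$. The argument $y$ of $\phi_2$ is the log odds of $i$ against $j$. It does not depend on $\tau$ and is a nonconstant affine function of $\sigma$.

Put $\nu=\mu_{1,i}-\mu_{1,j}$ and define $\nu'$ likewise. The coefficient of $\tau$ must vanish, and taking the limit shows that $\phi_2(y;\eta',\nu')-\lambda\phi_2(y;\eta,\nu)$ is affine in $y\in\mathbb R$. It tends to zero as $y\to-\infty$, so it is identically zero.

For sufficiently negative $y$,

$$
\phi_2(y;\eta,\nu)=\sum_{k\ge1}\frac{(-1)^{k-1}}{k}\,e^{k[(1-\rho)\nu+\rho y]}\left[1+k\tilde b\rho(y-\nu)\right].
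$$

Comparing leading terms gives $\lambda\ne0$ and $\rho'=\rho$. Put $\chi=(1-\rho)(\nu'-\nu)$. Comparing successive terms gives

$$
e^{k\chi}\left[1+k\tilde b'\rho(y-\nu')\right]=\lambda\left[1+k\tilde b\rho(y-\nu)\right]\qquad\text{for all }k\ge1\text{ and all }y.
$$

Letting $k\to\infty$ forces $\chi=0$. Then $\lambda=1$, $\tilde b'=\tilde b$, and $\tilde b(\nu'-\nu)=0$. Thus $\eta'=\eta$, and $\nu'=\nu$ unless $\eta=(1,0)$. This contradicts departure. ∎

Let $L=\min\{J-1,2K-2\}$. Discarding early periods, we take $T=2J+L+3$.

Under Assumption 4, a rival's $v'_n$ is an affine function of $v_n$, and $\mu'-\mu$ lies in the range of $C$. The first row of the rival's recursion therefore gives

$$
R'(v_n)=g^\top v_{n+1}+g_1^\top v_n+g_0,\qquad n=0,\dots,T-2.\tag{12}
$$

Here $(\mu'_1-\mu_1,\mu'_J-\mu_J)$ lies in the range of the stacked matrix $(C_1;C_J)$, which has dimension at most $L$. The unknowns $(\eta',\mu_1',\mu_J',g,g_1,g_0)$ thus range over a set of dimension at most $2+L+(2d+1)=T-2$. We show that, generically, no solution of (12) departs at state 1.

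*Step 1: An auxiliary model with free inputs.* Fix $\iota=(\mu_1,\mu_J,C_1,C_J,a_1,M_1,v_0)$, with $(C_1,C_J)$ regular, where $M_1$ is the first row of $M$. Let the first coordinate of $v_{n+1}$ equal $a_1+M_1v_n+R(v_n)$, as in (3). Treat coordinates $2,\dots,d$ of $v_1,\dots,v_{T-1}$ as free inputs. Fix a value of the unknowns that departs at state 1.

If $g$ is not a multiple of $e_1$, equation $n$ of (12) is a nontrivial affine restriction on the input in $v_{n+1}$. The inputs that solve (12) then have codimension at least $T-1$, which exceeds the dimension of the unknowns.

If $g=\lambda e_1$, equation $n$ says that $R'-\lambda R$ agrees at $v_n$ with a fixed affine function. For $n\ge1$, given the earlier inputs, $v_n$ ranges over a translate of $\operatorname{span}(e_2,\dots,e_d)$. By Lemma 2 and analyticity, the equation has codimension at least one there. The solutions thus have codimension at least $T-2$, whereas unknowns of this form have dimension at most $T-2-(d-1)$.

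By dimension counting and Fubini's theorem, the pairs $(\iota,\text{inputs})$ for which (12) has a departing solution form a null set $\mathcal N$.

*Step 2: The parameters of the other states supply these inputs.* Let $U$ range over a small ball around $I$ in the space of $d\times d$ matrices with first row $e_1^\top$. Put $\bar v_n=U^{-1}v_n$, $\bar C=CU$, and $\bar M=MU$. Then $y_n=\mu+\beta\bar C\bar v_n$, and row $x$ of the recursion is

$$
U_x\bar v_{n+1}=a_x+\bar M_x\bar v_n+\phi_n(x)-\phi_n(J).\tag{13}
$$

Use $(U,\mu,a,\bar C,\bar M,\bar v_0)$ as coordinates for $(U,\theta)$. Row 1 of (13) is the auxiliary model in the barred variables. This defines an analytic map $\Psi$ from $(U,\theta)$ to $(\iota,\text{inputs})$. If $\theta$ satisfies Assumption 4 and has a rival that departs at state 1, then $\Psi(U,\theta)\in\mathcal N$ for every $U$.

It suffices to show that $\Psi$ is a submersion at one point. By analyticity it is then a submersion almost everywhere, so $\Psi^{-1}(\mathcal N)$ is null, and so is the set of such $\theta$.

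Take $U=I$ and any tangent direction for $(\iota,\text{inputs})$. Row 1 of (13) determines the resulting variation of the whole path. For $x=2,\dots,d$, the parameters $(U_x,a_x,\bar M_x,\mu_x,\bar C_x)$ occur only in row $x$ and are not part of $\iota$. Their variations can be chosen to satisfy the linearization of that row, provided the $T-1$ vectors

$$
\big(1,\ v_n,\ v_{n+1},\ \partial\phi_n(x)/\partial(\mu_x,C_x)\big),\qquad n=0,\dots,T-2,\tag{14}
$$

are linearly independent. The derivative holds $v_n$ fixed.

We have $\phi_n(x)=m(\mu_x+\tilde\beta C_xv_n)+(1-\tilde\beta)\tilde p_n(x)^\top C_xv_n$. Its derivative is therefore a polynomial in the variables of Lemma 1. At $C_x=0$, this polynomial equals $\tilde p_n(x)\otimes(1,v_n)$.

For $n\le2d$, use (11) and set $\tilde p_n(x)=0$. There remain $L+3$ vectors, and

$$
L+3\le2K+1\le(K-1)J
$$

because $J\ge5$. For these vectors, let $(\tilde p_n(x),v_n)$ run through distinct elements of $\{e_1,\dots,e_{K-1}\}\times\{0,e_1,\dots,e_d\}$, starting with one that has $v_{2d+1}=0$. The matrix with rows (14) is then block triangular with full row rank. By Lemma 1, for almost every $\theta$ it has full row rank for all $x=2,\dots,d$. This proves that $\Psi$ is a submersion somewhere.

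*Step 3: Conclusion.* Relabeling states shows that, generically, no rival departs at any state. Hence every rival has $\eta'=\eta$.

If $\eta\ne(1,0)$, write $\mu'-\mu=C\omega$. For each $x\le d$ there are $i\ne j$ with $(C_{x,i}-C_{x,j})\omega=0$. Generically, every such selection of $d$ rows is linearly independent. Thus $\omega=0$, so $\mu'=\mu$ and $z_*'=z_*$. If $\eta=(1,0)$, then $\phi$ does not depend on $\mu$.

In either case, the left-hand side of (5) is the same for all rivals. Since the vectors $(1,z_n,z_{n+1})$ span $\mathbb R^{2d+1}$, the rivals also share $(G,H,c)$. Equation (6) completes the proof. ∎

### Proof of Theorem 3

Write (8) as $v_{n+1}=h_n+Q_n\xi_n$, where

$$
\xi_n=\sum_{k=2}^{n+1}\kappa_k\,Q_{n-1}\cdots Q_{n-k+2}\,h_{n-k+1}.
$$

The first term of this sum is $\kappa_2h_{n-1}$, and the other terms involve only earlier $h_j$.

A rival has $\mu'=y_0=\mu$, and hence $h'_n=h_n+\alpha$ with $\alpha=a'-a$. Under Assumption 4, which holds generically, it also has $v_n'=Gv_n$ and $C'=CG^{-1}$ for an invertible $G$. It is thus described by $(G,M',\alpha,\kappa')$. Put

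$$
\omega_n=G^{-1}\xi'_n-\xi_n,\qquad \Gamma=[\,G-I,\ \ M-M'G\,].
$$

The matrix $\Gamma$ determines $G$ and $M'$. Subtracting the true recursion from the rival's gives

$$
\Gamma\begin{pmatrix}v_{n+1}\\ \xi_n\end{pmatrix}-\alpha=(M'G+\Pi_nC)\,\omega_n,\qquad n=0,\dots,T-2.\tag{15}
$$

We show that, generically, every solution has $(\Gamma,\alpha)=0$.

Treat $\theta$ and $(p_n,v_{n+1})_{n\le T-2}$ as free variables, and define $h_n=v_{n+1}-Q_n\xi_n$ recursively. The set on which (15) has a solution with $(\Gamma,\alpha)\ne0$ is semialgebraic. By Lemma 1, it suffices to prove that this set is null.

Fix $\theta$ such that any $j\le d$ of the blocks $C_x$ have joint rank at least $j$. Almost every $\theta$ has this property. Classify solutions by $r=\operatorname{rank}\Gamma$ and by the sets

$$
X_n=\{x:C_x\omega_n\ne0\}.
$$

There are finitely many classes. Suppose that one class contains a solution for a set of $(p,v)$ of positive measure. In that class, $(\Gamma,\alpha)$ has dimension at most $\pi=3dr+d$. Put $\sigma_n=\min\{|X_n|,d\}$.

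The rank property of $C$ implies that $\omega_n$ lies in a subspace, determined by $X_n$, of dimension at most $\max\{|X_n|-1,0\}\le\sigma_n$. In particular, either $\omega_n=0$ or $\sigma_n\ge2$. We now derive three inequalities.

First, fix the rival. The vectors $\xi_n$ and $\omega_n$ depend only on $(p_j,v_{j+1})_{j<n}$. The linear map $p_n\mapsto\Pi_nC\omega_n$ has image $\Delta(\mathbb R^{X_n})$, which has dimension $\sigma_n$. Equation $n$ therefore restricts $p_n$ to a set of codimension at least $\sigma_n$. Since $\kappa'$ has $T-2$ free entries, dimension counting gives

$$
\sum_n\sigma_n\le\pi+T-2.\tag{16}
$$

Second, let $O$ be either the odd or the even indices in $\{1,\dots,T-2\}$. For fixed $p$, the map from $h$ to $v$ is a triangular linear bijection. Given earlier $h_j$, the vector $h_{n-1}$ moves $\xi_n$ freely, and $h_n$ then moves $v_{n+1}$ freely. Hence the linear map

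$$
v\mapsto(v_{n+1},\xi_n)_{n\in O}\quad\text{is onto}.\tag{17}
$$

Relax (15) by regarding the vectors $\omega_n$, $n\in O$, as free unknowns in their subspaces. For fixed $p$ and fixed $(\Gamma,\alpha,\omega)$, the equations indexed by $O$ restrict $v$ to a set of codimension at least $r|O|$. Dimension counting gives $r|O|\le\pi+\sum_{n\in O}\sigma_n$. Adding over the two parities and using (16),

$$
(r-1)(T-2)\le3\pi.\tag{18}
$$

Third, (17) shows that, outside a null set, any $2d+1$ of the points $(v_{n+1},\xi_n)$ with $n\in O$ are affinely independent in $\mathbb R^{2d}$. Whenever $\omega_n=0$, equation (15) imposes the same nontrivial affine equation on this point. Thus $\omega_n=0$ for at most $4d$ indices $n\ge1$, and $\sum_n\sigma_n\ge2(T-2-4d)$. With (16), this gives

$$
T-2\le\pi+8d.\tag{19}
$$

If $r\le2$, then (19) gives $T-2\le15d$. If $r\ge3$, then (18) gives $T-2\le d(9r+3)/(r-1)\le15d$. Both conclusions contradict $T\ge15J$.

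Generically, therefore, every rival has $G=I$, $M'=M$, and $a'=a$. Suppose that $\kappa'\ne\kappa$, and let $k$ be the first index at which they differ. By (8),

$$
0=v'_k-v_k=(\kappa'_k-\kappa_k)\,Q_{k-1}\cdots Q_1v_1.
$$

The product $Q_{k-1}\cdots Q_1v_1$ is a nonzero polynomial in the variables of Lemma 1, as is seen by setting $M=I$ and $p=0$. Generically it does not vanish for any $k<T$. Hence $\kappa'=\kappa$.

Finally, $\kappa'=\kappa$ means that $D'(k)=\lambda^kD(k)$ with $\lambda=D'(1)/D(1)$. The argument for Proposition 1(b), with $D(1)$ in place of $\delta$, shows that valid beliefs with the same $(C,M)$ exist exactly when $\lambda\ge1-\sum_{x'}\underline s(x')$. By (8), each such structure reproduces the data. ∎
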